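# The Capacity Region of the Physically Degraded Relay Broadcast Channel with a Strongest Relay Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages to two receivers, helped by a dedicated relay, over a discrete memoryless channel with physically degraded outputs. The capacity region is known unless the relay is the strongest node. We prove that in this case no algorithm, given the finite alphabets and rational transition probabilities, can approximate the capacity region to within any fixed number of bits. This holds with or without feedback, even when each output is a function of the preceding one. In particular, the inner and outer bounds of Wang, Wu and Ma are not tight, and a formula conjectured by Behboodi and Piantanida is false. We also classify all degradation orders for one transmitter and any number of relays and receivers. If some relay precedes two receivers, the capacity region is inapproximable in the same sense. Otherwise it has a single-letter formula, achieved by superposition coding with decode-forward. The reduction starts from an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick.

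## I. Introduction

Two basic networks have been solved under the assumption of degradedness. Cover and El Gamal [1] proved that decode-forward is optimal for the physically degraded relay channel, and deduced the capacity of every relay channel with full feedback. Bergmans and Gallager proved that superposition coding is optimal for the degraded broadcast channel [2, Ch. 5]. The first result extends to any number of relays [3], and the second to any number of receivers.

The relay broadcast channel (RBC) combines the two networks. Receivers that act as relays were studied in [4], [5], and a dedicated relay in [6]. Wang, Wu and Ma [7] divided physically degraded RBCs (PDRBCs) with a dedicated relay into three types. They characterized the capacity region when the relay lies between the receivers (Type II; see also [8, Theorem 2.4]) or is weaker than both (Type III). When the relay is stronger than both (Type I), their inner and outer bounds differ in the admissible distributions. Bhaskaran [9] had solved the Gaussian case of Type I, and Behboodi and Piantanida [8, Conjecture 1] had conjectured a formula for the discrete case. A Type-I relay can decode whatever the receivers decode, so one might expect some form of decode-forward to be optimal.

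Undecidability is known for channels with memory [10] and for network coding [11]. Peng has ruled out approximation to within one bit for general relay channels and for the sum capacity of one-sided interference channels; see the account in [12, Section 1]. Wydaeghe [12] used MIP\* = RE [13] to construct a large Gaussian network with a noncomputable capacity. For a single relay and a single receiver, however, either degradedness or full feedback makes the capacity computable [1].

In this paper we show that, with a second receiver, degradedness and feedback together do not suffice. The capacity region of the Type-I PDRBC cannot be approximated by any algorithm. We also show that the Type-I order is the only obstruction in physically degraded relay broadcast networks of any size.

In our channels the relay must present certain entries of a table. At full rate, the table carries the weak receiver's message, while the choice of entries carries the strong receiver's message. The relay is handed only as many entries as it must present. We prove that this forces a good code to imitate a finite family of permutations whose local structure the channel can test. Whether such tests can be passed is undecidable [14], [15].

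Section II gives the model and Section III the results. Section IV constructs the channels and the coding scheme, Section V proves the outer bounds, and Section VI completes the proofs.

*Notation:* Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $X^i=(X_1,\dots,X_i)$. The collision probability of a random variable is the probability that two independent copies of it agree.

## II. System Model

A discrete memoryless RBC consists of finite alphabets and a pmf $p(y_1,y_2,y_3|x,x_3)$. The transmitter sends $X$, the relay sends $X_3$ and observes $Y_3$, and receiver $k\in\{1,2\}$ observes $Y_k$. The channel is a *Type-I PDRBC* if
$$p(y_1,y_2,y_3|x,x_3)=p(y_3|x,x_3)\,p(y_1|y_3,x_3)\,p(y_2|y_1).$$

The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. At time $i\in[n]$ the transmitter sends $X_i(M_1,M_2)$ and the relay sends $X_{3,i}(Y_3^{i-1})$. Receiver $k$ estimates $M_k$ from $Y_k^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability. If both encoders may also use all past outputs, the region is denoted by $\mathcal C_{\rm fb}$.

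A class of channels is *$\Delta$-approximable* if some algorithm, given any channel of the class with rational transition probabilities, outputs a finite set of rational points within Hausdorff distance $\Delta$ of its capacity region. Distances are in the maximum norm, and the alphabets are part of the input.

### A. Degraded networks

Consider a transmitter with input $X$ and nodes $1,\dots,\nu$ with outputs $Y_1,\dots,Y_\nu$. Node $j$ is either a relay with input $X_j$, or a receiver of a private message $M_j$, in which case $X_j$ is constant. There is at least one receiver. Write $X_{\ge j}=(X_j,\dots,X_\nu)$, and likewise $Y_{\ge j}$. The network is *physically degraded* if its law is
$$p(y_1|x,x_{\ge1})\prod_{j=2}^{\nu}p(y_j|y_{j-1},x_{\ge j-1}).\tag{1}$$

The *order* of the network lists its nodes, with R for a relay and D for a receiver. Type I is the order RDD. Types II and III belong to the orders DRD and DDR. Codes, without feedback, and capacity regions are defined as above.

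## III. Capacity Results for Physically Degraded Channels

**Theorem 1.** *There is an algorithm that, given a Turing machine $T$ and a positive integer $\Delta$, outputs integers $r_1,r_2>\Delta$ and a Type-I PDRBC with rational transition probabilities. In this channel $Y_1$ is a function of $Y_3$ and $Y_2$ is a function of $Y_1$, and the following hold.*

1. *If $T$ halts, then*
$$\mathcal C=\mathcal C_{\rm fb}=\{(R_1,R_2)\ge0:\ R_2\le r_2,\ R_1+R_2\le r_1+r_2\}.$$
2. *If $T$ does not halt, then $(r_1-\Delta,\,r_2-\Delta)\notin\mathcal C_{\rm fb}$.*

*Proof:* Achievability is in Section IV and the converse in Section V. They are combined in Section VI-A. ∎

**Corollary 1.** *The class of Type-I PDRBCs is not $\Delta$-approximable for any $\Delta$. The same holds with $\mathcal C_{\rm fb}$ in place of $\mathcal C$.*

*Proof:* We may take $\Delta$ to be a positive integer. Apply Theorem 1 with $3\Delta$. The distance from $(r_1,r_2)$ to either region is $0$ if $T$ halts and at least $3\Delta$ otherwise. A $\Delta$-approximation would distinguish these cases. ∎

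**Remark 1.** Consider the inner and outer bounds of [7, Theorem 1] and the region of [8, Conjecture 1]. The support lemma [2, Appendix C] bounds their auxiliary alphabets, so each can be approximated by a finite search. By Corollary 1, each is arbitrarily far from $\mathcal C$ for suitable channels. In [8] receiver 1 must decode both messages, which makes no difference for Type I.

Suppose that no relay precedes two receivers. Then, for some $0\le k<z\le\nu$, the receivers are exactly the nodes $1,\dots,k$ and $z$.

**Theorem 2.** *Fix an order, and consider the physically degraded networks with that order.*

1. *If some relay precedes two receivers, this class is not $\Delta$-approximable for any $\Delta$.*
2. *Otherwise the capacity region consists of the nonnegative rate tuples satisfying*
$$R_j\le I(U_j;Y_j|U_{j+1})\quad(1\le j\le k),\qquad R_z\le\min_{k<j\le z}I(U_{k+1};Y_j|X_{\ge j})\tag{2}$$
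*for some $U_1,\dots,U_{k+1}$. Here $U_{j+1}$ is a function of $U_j$, $X$ is a function of $U_1$, the relay inputs are functions of $U_{k+1}$, and the outputs given $U_1$ follow (1). This class is $\Delta$-approximable for every $\Delta>0$.*

*Proof:* See Section VI-B. ∎

**Remark 2.** Part 2 uses the standard methods of [3] and [7]. For $k=0$ it is the known formula for degraded relay networks. For DRD and DDR it gives [7, Theorems 2 and 3], with time-sharing among relay symbols included in the latter.

## IV. Channels and Coding Scheme for Type-I PDRBC

### A. The channel

A *selector system* consists of a finite alphabet $\mathcal A$, a map $h:\mathcal A\to\{0,1\}^r$, and maps $f_1,\dots,f_d,g_1,\dots,g_d$ from $\mathcal A$ to a finite set $\mathcal J$. The maps $f_j$ and $g_j$ are the *selectors*. We apply $h$ to words letter by letter.

Fix such a system and an integer $L\ge1$, and put $N=d|\mathcal J|L$. A *key* is an element of $\mathbb F_2^L$. A *table* is an array of keys indexed by $[d]\times\mathcal J$, also viewed as a vector in $\mathbb F_2^N$.

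The transmitter sends $X=(A,K,K',P)$, where $A\in\mathcal A$, $K$ and $K'$ are tables, and $P$ is a bit. The relay sends $d$ keys, $X_3=(\kappa_1,\dots,\kappa_d)$. A channel use is *valid* if
$$\kappa_j=K'(j,g_j(A))\quad\text{for all }j\in[d].$$
The channel draws $Z$ uniformly from $\mathbb F_2^N$ and forms the vector
$$V=\begin{cases}\big(K',\,P\oplus\langle Z,K\rangle\big)&\text{if the use is valid,}\\ 0&\text{otherwise}\end{cases}$$
in $\mathbb F_2^{N+1}$. The outputs are
$$Y_2=(Z,V),\qquad Y_1=(Y_2,h(A)),\qquad Y_3=\Big(Y_1,\big(K(j,f_j(A))\big)_{j\in[d]}\Big).\tag{3}$$

This is a Type-I PDRBC. The relay receives one key from each row of $K$, as in oblivious transfer. The inner product is the usual randomized equality test. Its purpose is to prevent $K$ from depending on $M_1$.

Since $Z^n$ is independent of the messages and $Y_1$ contains $Y_2$, Fano's inequality gives
$$R_2\le N+1,\qquad R_1+R_2\le r+N+1\tag{4}$$
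throughout $\mathcal C_{\rm fb}$.

### B. Local tests

Let $\mathcal G$ be a finite nonempty set of generators. A *finite action* is a finite nonempty set $\Xi$ with a permutation $x\mapsto xs$ for each $s\in\mathcal G$. This defines $xu$ for every $u$ in the free group on $\mathcal G$.

A *local test* consists of $\mathcal G$, a ball $\mathcal B$ of positive radius about the identity $1$ of the free group, and a set $\mathcal R$ of equivalence relations on $\mathcal B$. A point $x$ *passes* if the relation $\{(u,u'):xu=xu'\}$ belongs to $\mathcal R$.

**Theorem 3** (Bowen, Chapman, Lubotzky and Vidick [14]; Bowen, Chapman and Vidick [15]). *From a Turing machine $T$ one can compute a local test and a rational $\eta>0$ with the following properties. If $T$ halts, there is a finite action in which every point passes. Otherwise, in every finite action at least a fraction $\eta$ of the points fail.*

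The statement is assembled from these papers in [16, Theorem 8 and the paragraph after it]. There a test is a distribution on finitely many challenges, each depending on which of finitely many words fix $x$. To obtain our form, let $\mathcal B$ contain these words and require $x$ to pass all challenges of positive probability.

We may assume that $\mathcal R\ne\emptyset$. Indeed, we can add a relation that never occurs, such as one identifying $1$ with $s$ but not with $s^{-1}$.

### C. The selector system of a test

Fix a local test and an integer $q\ge 1$. The *colors* are $1,\dots,|\mathcal B|^2$. An *edge* is a pair $e=(u,s)$ with $s\in\mathcal G$ and $u,us\in\mathcal B$. The *sorts* are the symbol $0$, the colors, and two symbols $s',s''$ for each $s\in\mathcal G$.

The set $\mathcal P$ of *ports* has the following elements. Each port $p$ has a sort $t(p)$.

- For each $s\in\mathcal G$: ports $\mathsf a_{s,0},\mathsf a_{s,1},\mathsf a_{s,2},\mathsf a_{s,3}$, of sorts $0,s',s'',0$.
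- For each edge $e=(u,s)$: ports $\mathsf b_{e,1},\mathsf b_{e,2}$, of sorts $s',s''$.
- For each $u\in\mathcal B\cup\{*\}$: a port $\mathsf p_u$ of sort $0$, and a port $\mathsf c_{u,c}$ of sort $c$ for every color $c$.

The ports $\mathsf a_{s,j}$, $\mathsf p_*$ and $\mathsf c_{*,c}$ are *defining* ports. They will specify the permutations and a coloring of the points. The others are *testing* ports. They will hold the ball around one point.

A *label* is a map $\lambda$ from $\mathcal B\cup\{*\}$ to the colors such that $\{(u,u')\in\mathcal B^2:\lambda(u)=\lambda(u')\}$ belongs to $\mathcal R$. Each label determines the following list of pairs of ports.

| One row for each | Requested pair | Offered pair |
|---|---|---|
| edge $e=(u,s)$ | $(\mathsf p_u,\mathsf b_{e,1})$ | $(\mathsf a_{s,0},\mathsf a_{s,1})$ |
| edge $e=(u,s)$ | $(\mathsf b_{e,1},\mathsf b_{e,2})$ | $(\mathsf a_{s,1},\mathsf a_{s,2})$ |
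| edge $e=(u,s)$ | $(\mathsf b_{e,2},\mathsf p_{us})$ | $(\mathsf a_{s,2},\mathsf a_{s,3})$ |
| $u\in\mathcal B$ | $(\mathsf p_u,\mathsf c_{u,\lambda(u)})$ | $(\mathsf p_*,\mathsf c_{*,\lambda(*)})$ |

Let $m$ be the number of rows. The two ports of every pair have different sorts.

Let $\mathcal P_t$ be the set of ports of sort $t$. Number the ports $0,\dots,|\mathcal P|-1$ and define weights
$$\ell_p=|\mathcal P|2^{|\mathcal P|}+2^p,\qquad \ell(t)=\sum_{p\in\mathcal P_t}\ell_p.$$
These weights have the following property.

**(U)** *The only multiset of ports of total weight $\ell(t)$ is $\mathcal P_t$.*

Indeed, the large common term forces the multiset to have $|\mathcal P_t|$ elements. A number with $j$ ones in its binary expansion is a sum of $j$ powers of two in only one way.

Let $\Omega_t=(\{0,1\}^q)^{\mathcal P_t}$. A letter of $\mathcal A$ consists of a label $\lambda$, a *source symbol* $w_t\in\Omega_t$ for each sort, and a *port symbol* $\tau_p\in\Omega_{t(p)}$ for each port, subject to
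$$\tau_{\mathsf p_u}=\tau_{\mathsf p_{u'}}\quad\text{whenever }u,u'\in\mathcal B\text{ and }\lambda(u)=\lambda(u').\tag{5}$$
The map $h$ returns coordinate $p$ of $\tau_p$, for every port $p$. Thus $r=q|\mathcal P|$ and $\prod_t|\Omega_t|=2^r$.

The selectors are as follows.

- The $g$-selectors are $q\ell_p$ copies of $\tau_p$ for each port, $q$ copies of $\lambda$, and $(\tau_p,\tau_{p'})$ for the requested pair $(p,p')$ of each row.
- The $f$-selectors are $q\ell(t)$ copies of $w_t$ for each sort, $q$ copies of a constant, and $(\tau_p,\tau_{p'})$ for the offered pair $(p,p')$ of each row.

Both lists have length $d=q\sum_p\ell_p+q+m$. Let $\mathcal J$ be the union of the ranges of the selectors.

### D. Inner bound

**Proposition 1.** *If every point of some finite action passes the test, then $(r,N+1)\in\mathcal C$ for all $q$ and $L$.*

*Proof:* Color the points so that distinct points of any set $x\mathcal B$ get distinct colors. A greedy coloring works, because each point conflicts with fewer than $|\mathcal B|^2$ others. We use $B+2$ blocks of length $|\Xi|$ and index time by $(b,x)\in[B+2]\times\Xi$.

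*1) Codebook.* The message $M_1$ is an arbitrary choice of the source symbols $w_t(b,x)$ for $1\le b\le B$. For all other $b$, put $w_t(b,x)=0$. The label at time $(b,x)$ assigns the color of $xu$ to $u$, and the color of $x$ to $*$.

At time $(b,x)$, a defining port $p$ holds $w_{t(p)}(b-1,x)$, except that $\mathsf a_{s,3}$ holds $w_0(b-1,xs)$. A testing port $p$ of the form $\mathsf p_u$, $\mathsf c_{u,c}$ or $\mathsf b_{(u,s),j}$ holds $w_{t(p)}(b-2,xu)$.

The points $xu$ and $xu'$ have the same color exactly when they coincide. Hence the labels are admissible and (5) holds. This defines a word $a^n(M_1)$. Every coordinate of every source symbol in $M_1$ appears in $h(a^n)$.

To each $g$-selector at a time $(b,x)$ with $b\ge3$, assign an $f$-selector of an earlier block, called its *parent*.

- The parents of the copies of $\tau_p$ are copies of the source symbol held by $p$. Of the $q\ell(t(p))$ copies of that symbol, $q\ell_p$ are reserved for $p$.
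- The parents of the copies of the label are the constants at time $(b-1,x)$.
- In a row indexed by $u$ or $(u,s)$, the parent of the requested pair is the offered pair of the same row at time $(b-1,xu)$.

This assignment is injective, because each map $x\mapsto xu$ is a permutation. The value of each $g$-selector is a function $\varphi$ of the value of its parent. Here $\varphi$ is the identity or a constant, and does not depend on $M_1$.

*2) Transmitter's encoding.* Send $A^n=a^n(M_1)$. In the first two blocks let $(K'_i,P_i)=0$. The remaining pairs $(K'_i,P_i)$ form $M_2$. If $g_j$ at time $i$ has parent $f_{j'}$ at time $i'$, set
$$K_{i'}(j',y)=K'_i(j,\varphi(y))\quad\text{for all }y\in\mathcal J.$$
Set all other entries of $K^n$ to zero. Then $K^n$ is a function of $K'^n$.

*3) Relay's encoding.* The relay sends zeros in the first two blocks. Afterwards, for each $g$-selector, it sends the key delivered by the parent. Every channel use is therefore valid.

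*4) Decoding.* Receiver 2 reads $K'^n$, computes $K^n$, and recovers $P^n$ by subtracting the inner products. Receiver 1 reads $M_1$ from $h(A^n)$.

There are no errors, and the rate pair is $\frac{B}{B+2}(r,N+1)$. Let $B\to\infty$. ∎

## V. Outer Bounds for Type-I PDRBC

For words $a,\tilde a\in\mathcal A^n$, let $D_f(a,\tilde a)$ be the number of pairs $(i,j)$ with $f_j(a_i)\ne f_j(\tilde a_i)$. Define $D_g$ likewise. An *$\varepsilon$-solution* of a selector system is a set $\mathcal S\subseteq\mathcal A^n$, for some $n\ge1$, on which $h$ is injective and which satisfies
$$|\mathcal S|\ge2^{n(r-\varepsilon)},\qquad D_g(a,\tilde a)\le D_f(a,\tilde a)+\varepsilon n\quad\text{for all }a,\tilde a\in\mathcal S.\tag{6}$$
We show that good codes yield $\varepsilon$-solutions, and that $\varepsilon$-solutions yield finite actions.

### A. From codes to solutions

**Proposition 2.** *Given a selector system and a rational $\varepsilon\in(0,1)$, one can compute an $L$ with the following property. If $(r-1/L,\;N+1-1/L)\in\mathcal C_{\rm fb}$ for the channel (3), then the system has an $\varepsilon$-solution.*

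*Proof:* By Fano's inequality, there is a feedback code of length $n\ge2/\varepsilon$ with
$$I(M_2;Y_2^n)\ge n(N+1-2/L),\qquad I(M_1;Y_1^n|M_2)\ge n(r-2/L).$$
Put $U=(M_2,Z^n,V^n)$. Since $Z^n$ is independent of the messages and $H(V^n|Z^n)\le n(N+1)$, we obtain
$$H(V^n|Z^n)\ge n(N+1-2/L),\qquad H(V^n|M_2,Z^n)\le2n/L,\tag{7}$$
and then
$$H(h(A^n)|U)\ge n(r-4/L).\tag{8}$$

*Step 1: The tables are almost determined by $U$.* Let $\gamma_i$ be the probability that use $i$ is invalid. Then $H(V_i)\le1+(1-\gamma_i)(N+1)$, so (7) gives $\sum_i\gamma_i\le3n/L$.

Put $U_i=(M_2,Z^{i-1},V^{i-1})$ and $H_i=H(V_i|U_i,Z_i)$. Future noise is independent of the past, so
$$\sum_iH_i=H(V^n|M_2,Z^n)\le2n/L.$$

The vector $Z_i$ is independent of $(U_i,X_i,X_{3,i})$, even with feedback. Draw two copies of $(X_i,X_{3,i})$ independently given $U_i$, and apply the same $Z_i$ to both. The resulting $V_i,\tilde V_i$ are i.i.d. given $(U_i,Z_i)$. A variable of entropy $H$ has collision probability at least $2^{-H}\ge1-H$. Hence $\Pr[V_i\ne\tilde V_i]\le H_i$.

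If both copies are valid and $K_i\ne\tilde K_i$, the last bits of $V_i$ and $\tilde V_i$ differ with probability $1/2$. Let $\hat K_i$ be the most likely value of $K_i$ given $U_i$. It follows that
$$\Pr[K_i\ne\hat K_i]\le\Pr[K_i\ne\tilde K_i]\le2\gamma_i+2H_i.$$

Call time $i$ *irregular* if the use is invalid or $K_i\ne\hat K_i$. The expected number of irregular times is at most $13n/L$. A *run* is a realization of $(M_1,M_2,Z^n)$. Call a run *regular* if it has at most $\varepsilon n/(4d)$ irregular times. By Markov's inequality,
$$\Pr[\text{the run is not regular}]\le\frac{52d}{\varepsilon L}.\tag{9}$$

*Step 2: Two runs violating (6) would compress $V^n$.* We use a compression argument of the kind familiar from cryptographic lower bounds [17]. Call a value of $U$ *bad* if two regular runs with this value have words $a,\tilde a$ satisfying $D_g>D_f+\varepsilon n$.

Fix $z^n$, and suppose that $v^n$ occurs with it in a bad value. Choose two such runs. We describe $v^n$ by a header and three lists of keys.

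The header contains $a$ and $\tilde a$, the invalid times of both runs, the last bit of each $v_i$, and the positions $(i,j)$ at which the two runs deliver different keys to the relay. There are at most $2^{c_0n}$ headers, where $c_0=2\log|\mathcal A|+d+3$. The lists are:

1. The $nd$ keys delivered in the first run.
2. The keys delivered in the second run at the positions where the runs differ. There are at most $D_f+\varepsilon n/2$ of these, because the two tables $K_i$ agree unless $i$ is irregular in one of the runs.
3. For each time valid in both runs, the entries of their common table $K'_i$, except those at $(j,g_j(a_i))$ and $(j,g_j(\tilde a_i))$ for $j\in[d]$. There are at most $nd|\mathcal J|-nd-D_g$ of these.

This description determines $v^n$ by induction on $i$. Given $v^{i-1}$, it determines the relay's past observations in both runs, and hence both relay inputs at time $i$. If both uses are valid, these inputs are exactly the omitted entries of $K'_i$. Otherwise $v_i=0$.

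The header determines the total number of listed keys, which is at most $nd|\mathcal J|-\varepsilon n/2$. So for each $z^n$, at most $2^{n(N+c_0-\varepsilon L/2)}$ sequences $v^n$ occur in bad values. Consequently
$$H(V^n|Z^n)\le1+n(N+1)-n(\varepsilon L/2-c_0)\Pr[U\text{ is bad}].$$
For $L>2c_0/\varepsilon$, comparison with (7) gives
$$\Pr[U\text{ is bad}]\le\frac{3}{\varepsilon L/2-c_0}.\tag{10}$$

*Step 3: Choosing the solution.* Let $\zeta$ be the sum of the right sides of (9) and (10). Choose $L>2c_0/\varepsilon$ so large that $\zeta<1$ and $4/L+\zeta r\le\varepsilon/2$. This choice does not depend on the code.

For each value $u$ that is not bad, collect the words of the regular runs with $U=u$. Keep one word for each value of $h$, and call the result $\mathcal S_u$. By (8),
$$n(r-4/L)\le1+\zeta nr+\max_u\log|\mathcal S_u|.$$
The largest $\mathcal S_u$ is therefore an $\varepsilon$-solution. ∎

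### B. A lemma on resampling

Let $W=(W_v)_{v\in\mathcal V}$ be uniform on a finite product set. For $\Lambda\subseteq\mathcal V$, obtain $W^\Lambda$ by independently resampling the coordinates in $\Lambda$. We say that a function $\tau$ *changes* if $\tau(W^\Lambda)\ne\tau(W)$.

The next lemma is a version of the Friedgut–Kalai–Naor theorem [18] for arbitrary alphabets. We include a proof, which splits the coordinates into two groups as in [19].

**Lemma 1.** *For every function $\tau$ there is a random set $\Theta\subseteq\mathcal V$ such that*
$$\Pr[\tau\text{ changes}]=\Pr[\Theta\cap\Lambda\ne\emptyset]\quad\text{for every fixed }\Lambda.\tag{11}$$
*Let $\alpha=\Pr[\Theta=\emptyset]$ and $\beta=\Pr[|\Theta|\ge2]$. Then $\alpha$ is the collision probability of $\tau(W)$, and some $v\in\mathcal V$ satisfies $\Pr[\Theta\ne\{v\}]\le2\alpha+18\beta$.*

*Proof:* Let $F(W)$ be the standard unit vector indexed by $\tau(W)$. Take its orthogonal (Efron–Stein) decomposition $F=\sum_{J\subseteq\mathcal V}F_J$ [20, Section 8.3], and set $\Pr[\Theta=J]=\mathbb E\|F_J\|^2$. The probability that $\tau$ does not change is
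$$\mathbb E\big\|\mathbb E[F|W_{\mathcal V\setminus\Lambda}]\big\|^2=\sum_{J\cap\Lambda=\emptyset}\mathbb E\|F_J\|^2.$$
This proves (11). Taking $\Lambda=\mathcal V$ identifies $\alpha$.

Fix $\Lambda$ and write $W=(x,y)$, where $x$ consists of the coordinates in $\Lambda$. With independent copies $x',y'$, define
$$\phi(x,y)=\Pr_{y'}[\tau(x,y')\ne\tau(x,y)],\qquad\psi(x,y)=\Pr_{x'}[\tau(x',y)\ne\tau(x,y)].$$
We have $\mathbb E[(1-\phi)(1-\psi)]\le\Pr[\tau(x,y')=\tau(x',y)]=\alpha$. By (11),
$$\mathbb E[\phi\psi]\le\mathbb E\phi+\mathbb E\psi-(1-\alpha)=\Pr[\Theta\text{ meets both }\Lambda\text{ and }\mathcal V\setminus\Lambda]\le\beta.$$

Put $\phi_*(x)=\min_y\phi(x,y)$ and $\psi_*(y)=\min_x\psi(x,y)$. The most likely value of $\tau(x,\cdot)$ has probability $1-\phi_*(x)$. Hence $\mathbb E_y\phi\le1-(1-\phi_*)^2\le2\phi_*$, and similarly $\mathbb E_x\psi\le2\psi_*$. Since $x$ and $y$ are independent,
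$$\mathbb E\phi\;\mathbb E\psi\le4\,\mathbb E[\phi_*\psi_*]\le4\beta.$$

Let $\mu_v=\Pr[\Theta=\{v\}]$. The last inequality implies $\big(\sum_{v\in\Lambda}\mu_v\big)\big(\sum_{v\notin\Lambda}\mu_v\big)\le4\beta$. Averaging over all $\Lambda$ gives $(\sum_v\mu_v)^2-\sum_v\mu_v^2\le16\beta$. Thus
$$\max_v\mu_v\ge\sum_v\mu_v^2\ge(1-\alpha-\beta)^2-16\beta\ge1-2\alpha-18\beta.\qquad∎$$

### C. From solutions to actions

**Proposition 3.** *Given a local test and a rational $\eta>0$, one can compute $q$ and a rational $\varepsilon\in(0,1)$ with the following property. If the system of Section IV-C has an $\varepsilon$-solution, then in some finite action less than a fraction $\eta$ of the points fail.*

*Proof:* Take $q>\max(m,4)$, and let $\mathcal S\subseteq\mathcal A^n$ be an $\varepsilon$-solution. Constants in $O(\cdot)$ are computable from the test alone. The symbol $o(1)$ denotes a bound that is computable from the test, $q$ and $\varepsilon$, does not depend on $n$, and tends to zero with $\varepsilon$.

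*Step 1: Passing to independent source symbols.* A *cell* is a pair $v=(t,i)$ of a sort and a time, and its weight is $\ell(v)=\ell(t)$. Let $\mathcal V$ be the set of cells. The source symbols of a word form its *source*, a point of $\Omega=\prod_{(t,i)\in\mathcal V}\Omega_t$. Note that $|\Omega|=2^{nr}$.

Suppose two words of $\mathcal S$ have the same source and differ in $j$ letters. Then $D_g\ge qj$ and $D_f\le mj$, so $j\le\varepsilon n$. Each source therefore belongs to at most $2^{o(1)n}$ words of $\mathcal S$. Hence the set $\Omega'$ of sources of $\mathcal S$ has density at least $2^{-o(1)n}$ in $\Omega$.

Let $W$ be uniform on $\Omega$. By Marton's transportation inequality [21], its expected Hamming distance to $\Omega'$ is at most
$$\sqrt{\tfrac12|\mathcal V|\ln(|\Omega|/|\Omega'|)}=o(1)n.$$
Let $\Phi(w)$ be a word of $\mathcal S$ whose source is nearest to $w$. Denote its labels and port symbols by $\lambda_i(w)$ and $\tau_{p,i}(w)$. Apply Lemma 1 to $\tau_{p,i}$ to obtain $\Theta_{p,i}$, $\alpha_{p,i}$ and $\beta_{p,i}$.

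Fano's inequality, applied cell by cell, gives $H(W|\Phi(W))\le o(1)n$. Since $h$ is injective on $\mathcal S$, we get $H(h(\Phi(W)))\ge n(r-o(1))$. The $q$-bit coordinates returned by $h$ thus have average entropy at least $q-o(1)$. By Pinsker's inequality, their average collision probability is at most $2^{-q}+o(1)$. The collision probability of $\tau_{p,i}$ is at most that of its coordinate $p$. So, for $\varepsilon$ small enough in terms of $q$,
$$\sum_{p,i}\alpha_{p,i}=O(n/q^2).\tag{12}$$

Now let $\Lambda$ be any random set of cells independent of $W$. Apply (6) to $\Phi(W)$ and $\Phi(W^\Lambda)$, and take expectations. Both $W$ and $W^\Lambda$ are uniform, so substituting them for the sources of these two words costs at most $o(1)n$. For $\varepsilon$ small enough, we obtain
$$\begin{aligned}&q\sum_{p,i}\ell_p\Pr[\tau_{p,i}\text{ changes}]+q\sum_i\Pr[\lambda_i\text{ changes}]+E_{\rm req}\\&\qquad\le q\sum_v\ell(v)\Pr[v\in\Lambda]+E_{\rm off}+n/q.\end{aligned}\tag{13}$$
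Here $E_{\rm req},E_{\rm off}\in[0,mn]$ are the expected numbers of requested-pair and offered-pair selectors that change. We shall use (13) three times, together with the identity $\sum_v\ell(v)=n\sum_p\ell_p$.

*Step 2: Each port follows one cell.* Let $\Lambda$ contain each cell independently with probability $1/2$. By (11),
$$\Pr[\tau_{p,i}\text{ changes}]=\mathbb E\big[1-2^{-|\Theta_{p,i}|}\big]\ge\tfrac12-\tfrac12\alpha_{p,i}+\tfrac14\beta_{p,i}.$$
The terms $\frac12$ cancel the first sum on the right of (13). Using (12), we get
$$\sum_{p,i}\beta_{p,i}+\sum_i\Pr[\lambda_i\text{ changes}]=O(n/q).$$

Let $\hat\lambda_i$ be the most likely value of $\lambda_i(W)$. Applying (11) to $\lambda_i$ shows that $\Pr[\lambda_i\ne\hat\lambda_i]\le2\Pr[\lambda_i\text{ changes}]$. Lemma 1 now gives cells $v(p,i)$ such that
$$\sum_i\xi_i=O(n/q),\qquad\text{where}\quad\xi_i=\Pr[\lambda_i\ne\hat\lambda_i]+\sum_p\Pr[\Theta_{p,i}\ne\{v(p,i)\}].\tag{14}$$
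By (11) and a union bound, the following holds for every fixed $\Lambda$ and every $i$.

**(F)** *With probability at least $1-2\xi_i$, we have $\lambda_i(W)=\lambda_i(W^\Lambda)=\hat\lambda_i$, and for every $p$ the symbol $\tau_{p,i}$ changes exactly when $v(p,i)\in\Lambda$.*

*Step 3: The ports define permutations.* Let $\operatorname{load}(v)$ be the sum of $\ell_p$ over all $(p,i)$ with $v(p,i)=v$. Take $\Lambda=\{v:\operatorname{load}(v)>\ell(v)\}$. Then (13), (14) and (F) give
$$\sum_{v\in\Lambda}\big(\operatorname{load}(v)-\ell(v)\big)=O(n/q).$$
The total load equals the total weight, so $\sum_v|\operatorname{load}(v)-\ell(v)|=O(n/q)$. The terms are integers. Hence $\operatorname{load}(v)=\ell(v)$ for all but $O(n/q)$ cells.

By (U), for each such cell $v$ of sort $t$ and each $p\in\mathcal P_t$, exactly one $i$ satisfies $v(p,i)=v$. So there are permutations $\pi_p$ of $[n]$ such that
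$$v(p,i)=(t(p),\pi_p(i))\tag{15}$$
for all but $O(n/q)$ pairs $(p,i)$. Redefine $v(p,i)$ by (15) for all pairs, and update $\xi_i$ accordingly. Both (14) and (F) remain true.

*Step 4: Almost all requested pairs are offered.* At time $i$, the label $\hat\lambda_i$ and the cells $v(p,i)$ determine $m$ requested and $m$ offered unordered pairs of cells. The two cells of each pair are distinct, since their sorts differ. Call a requested pair *missing* if it is not offered at any time.

Let $j$ be the number of missing pairs, counted with multiplicity. By (15), each cell lies in $O(1)$ requested pairs. We can therefore choose $j'$ pairwise disjoint missing pairs with $j=O(j')$. Form $\Lambda$ by taking exactly one cell, uniformly at random, from each chosen pair, and taking each remaining cell with probability $1/2$. All choices are independent.

Every cell lies in $\Lambda$ with probability $1/2$. So (11) gives $\Pr[\tau_{p,i}\text{ changes}]\ge(1-\alpha_{p,i})/2$. By (12) and (13),
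$$E_{\rm req}\le E_{\rm off}+O(n/q).$$
The set $\Lambda$ meets a chosen pair with probability $1$, and any other pair of distinct cells with probability $3/4$. No offered pair is chosen. Hence (F) and (14) give
$$E_{\rm req}\ge\tfrac34mn+\tfrac14j'-O(n/q),\qquad E_{\rm off}\le\tfrac34mn+O(n/q).$$
It follows that $j=O(n/q)$.

*Step 5: The action.* On $\Xi=[n]$ define
$$xs=\pi_{\mathsf a_{s,3}}\big(\pi_{\mathsf a_{s,0}}^{-1}(x)\big).$$
Give the point $\pi_{\mathsf p_*}(i)$ the color $\hat\lambda_i(*)$. Call a time $i$ *clean* if $\xi_i<1/2$ and none of its requested pairs is missing. All but $O(n/q)$ times are clean.

Fix a clean time $i$ and put $x_u=\pi_{\mathsf p_u}(i)$ for $u\in\mathcal B$. We show that $x_1$ passes.

Consider an edge $(u,s)$. Its three requested pairs have sorts $\{0,s'\}$, $\{s',s''\}$ and $\{s'',0\}$. They can only be offered by the ports $(\mathsf a_{s,0},\mathsf a_{s,1})$, $(\mathsf a_{s,1},\mathsf a_{s,2})$ and $(\mathsf a_{s,2},\mathsf a_{s,3})$, respectively. Consecutive pairs share a cell, and $\pi_{\mathsf a_{s,1}}$ and $\pi_{\mathsf a_{s,2}}$ are injective. So all three pairs are offered at the same time, and $x_{us}=x_us$. The edges connect $\mathcal B$, so $x_u=x_1u$ for all $u\in\mathcal B$.

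The requested pair in row $u$ is also offered, so $x_u$ has color $\hat\lambda_i(u)$. Thus $\hat\lambda_i(u)\ne\hat\lambda_i(u')$ implies $x_u\ne x_{u'}$.

Conversely, suppose that $\hat\lambda_i(u)=\hat\lambda_i(u')$ but $x_u\ne x_{u'}$. Apply (F) with $\Lambda=\{(0,x_u)\}$. With positive probability both labels equal $\hat\lambda_i$, and the symbol at $\mathsf p_u$ changes while the symbol at $\mathsf p_{u'}$ does not. This contradicts (5).

We have shown that $x_1u=x_1u'$ exactly when $\hat\lambda_i(u)=\hat\lambda_i(u')$. Since $\hat\lambda_i$ is a label, $x_1$ passes.

Distinct clean times give distinct points $x_1$, so the fraction of failing points is $O(1/q)$. Choose $q$ to make this bound smaller than $\eta$, and then choose $\varepsilon$ as in Step 1. ∎

## VI. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

From $T$, compute the test and $\eta$ of Theorem 3, then $q$ and $\varepsilon$ from Proposition 3, and then $L\ge2$ from Proposition 2. Consider the channel (3).

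If $T$ halts, Proposition 1 gives $(r,N+1)\in\mathcal C$. Receiver 1 can decode $M_2$, so also $(r+N+1,0)\in\mathcal C$. By time-sharing, both $\mathcal C$ and $\mathcal C_{\rm fb}$ equal the region (4).

If $T$ does not halt, Theorem 3 and Proposition 3 show that there is no $\varepsilon$-solution. By Proposition 2, $(r-1/L,\,N+1-1/L)\notin\mathcal C_{\rm fb}$.

Finally, output $\Delta L$ independent copies of this channel in parallel. This multiplies both $\mathcal C$ and $\mathcal C_{\rm fb}$ by exactly $\Delta L$. Indeed, codes can be run in parallel, and one use of the product can be simulated by $\Delta L$ consecutive uses of the original channel. The theorem follows with $r_1=\Delta Lr$ and $r_2=\Delta L(N+1)$. ∎

### B. Proof of Theorem 2

For part 1, choose a relay and two receivers after it, and let them form the channel of Theorem 1. Give all nodes before this relay the same output as the relay. Give each remaining node the output of its predecessor, and give all other relays constant inputs.

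This network satisfies (1). The projection of its capacity region on the two chosen rates is $\mathcal C$. Projection does not increase Hausdorff distance, so the proof of Corollary 1 applies.

We now prove part 2.

*1) Proof of the achievability.* We use the sliding-window scheme of [3] for $M_z$ and superimpose the other messages. Put $V_k=U_{k+1}$ and $V_j=X_{\ge j}$ for $k<j\le z$. Then $V_{j+1}$ is a function of $V_j$. Split each message into $B$ parts, and let $m_b$ be part $b$ of $M_z$. Parts with $b\notin[B]$ are fixed and known.

For each block $b$, independently generate a random superposition codebook. Start with one sequence $v_z^n$. For $j=z-1,\dots,k$, superimpose on $v_{j+1}^n$ a layer $v_j^n$ indexed by $m_{b-(j-k)}$. Then, for $j=k,\dots,1$, superimpose on $u_{j+1}^n$ a layer $u_j^n$ indexed by part $b$ of $M_j$.

The transmitter sends the input determined by $u_1^n$. A relay $j<z$ sends its component of $v_j^n$. The relays after $z$ send their components of $v_z^n$.

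Node $j$, for $k<j\le z$, decodes $m_b$ at the end of block $b+j-k-1$, knowing all earlier parts. For each $l=k,\dots,j-1$, it tests layer $v_l^n$ of block $b+l-k$ for joint typicality with its output and the known underlying layers. By the packing lemma and independence of the codebooks, this succeeds if
$$R_z<\sum_{l=k}^{j-1}I(V_l;Y_j|V_{l+1})=I(U_{k+1};Y_j|X_{\ge j}).$$
Each relay thus knows $m_b$ before it needs it.

A receiver $j\le k$ decodes $m_b$ in the same way as node $k+1$, and then decodes the layers $u_k^n,\dots,u_j^n$ successively. Each of these steps is conditioned on all relay inputs. By (1) and data processing, the corresponding mutual information at receiver $j$ is at least the one in (2). Letting $n$ and then $B$ grow proves achievability.

*2) Proof of the converse.* Let $M_{\ge j}$ denote the messages of the receivers among nodes $j,\dots,\nu$. For $j\le k+1$, put $U_{j,i}=(M_{\ge j},Y_{\ge j}^{i-1})$. These variables have the required functional relations, because every relay comes after node $k$.

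By (1), given $(Y_{j,i},X_{\ge j,i})$, the outputs of the later nodes at time $i$ are independent of the messages and the past. For $j\le k$, Fano's inequality gives
$$\begin{aligned}n(R_j-\epsilon_n)&\le I(M_j;Y_{\ge j}^n|M_{\ge j+1})\\&\le\sum_iI(U_{j,i};Y_{\ge j,i}|U_{j+1,i})=\sum_iI(U_{j,i};Y_{j,i}|U_{j+1,i}),\end{aligned}$$
where $\epsilon_n\to0$. For $k<j\le z$, the inputs $X_{\ge j,i}$ are functions of $Y_{\ge j}^{i-1}$, so
$$\begin{aligned}n(R_z-\epsilon_n)&\le I(M_z;Y_{\ge j}^n)\\&\le\sum_iI(U_{k+1,i};Y_{\ge j,i}|X_{\ge j,i})=\sum_iI(U_{k+1,i};Y_{j,i}|X_{\ge j,i}).\end{aligned}$$
Adjoining a uniform time index to every auxiliary variable yields (2), up to $\epsilon_n$.

Finally, apply the support lemma to $U_{k+1}$, and then to each of $U_k,\dots,U_1$ conditionally on the variable treated just before it. At each step preserve the conditional input distribution and the entropy terms in (2). This gives computable bounds on all auxiliary alphabets. The region (2) is therefore closed, and a search over a sufficiently fine grid of distributions approximates it to any accuracy. ∎

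## VII. Conclusion

For discrete memoryless physically degraded relay broadcast networks, the degradation order decides whether the capacity region can be computed. If no relay precedes two receivers, superposition coding with decode-forward is optimal. For every other order, beginning with the four-node Type-I PDRBC, no algorithm approximates the region to within a fixed number of bits.

The alphabets in Theorem 1 grow with the Turing machine and with the gap. We have not shown that an individual Type-I channel has a noncomputable capacity region.
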